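\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\solver}[1]{\texttt{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sensitivity Alignment for Degenerate Optimization Layers:\\ Matrix-Free Differentiation without LICQ or Strict Complementarity}
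\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained optimization layer can be differentiated cheaply through the last subproblem of an augmented Lagrangian method. Chen et al.\ proved that the resulting Jacobian has error $O(\rho^{-1})+O(\epsilon)$, where $\rho$ is the penalty and $\epsilon$ is the forward error. They assume linear independence of the active constraint gradients, strict complementarity, and second-order sufficiency. We remove the first two assumptions. At any solution with a multiplier satisfying second-order sufficiency, $k$ positive definite linear solves give error $(K/\rho)^k+K\epsilon+Kk\rho\epsilon^2$ on an explicit subspace of parameter directions. For every smooth problem, this subspace is the whole parameter space outside a rectifiable set of codimension one. Along the iterates, $k=1$ recovers the earlier bound, while increasing $k$ gives geometric convergence to the exact Jacobian at a fixed penalty. Each term of the estimate and the dimension of the exceptional set are sharp. In the same setting, solving the differentiated KKT system exactly can leave an error of order one however small $\epsilon$ is.
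\end{abstract}

\section{Introduction}

An optimization layer returns the solution of a parametric program, and training it requires the derivative of that solution~\cite{optnet,cvxpylayers}. For nonconvex constrained programs, the solver \solver{lapanda} of Chen et al.~\cite{lapanda} runs an augmented Lagrangian method (ALM) and differentiates its last subproblem by conjugate gradients (CG). Their sensitivity alignment theorem~\cite[Theorem~2]{lapanda} justifies this step:
\begin{equation}\label{eq:old}
D_\theta u_{r+1}=D_\theta u^\star+O(\rho_r^{-1})+O(\epsilon_{r+1}),
\end{equation}
where $\rho_r$ is the last penalty and $\epsilon_{r+1}$ is the primal-dual error.

This guarantee has two restrictions. First, in addition to the second-order sufficient condition (SOSC), it needs the linear independence constraint qualification (LICQ) and strict complementarity. These can fail at \emph{every} parameter. Redundant equalities and complementarity constraints violate LICQ by construction. In the quadrotor benchmark of~\cite{lapanda}, the target lies on two position bounds, and both conditions fail for all cost weights if the vehicle starts at the target. Second, the term $O(\rho_r^{-1})$ remains when the forward pass converges with a bounded penalty. Under LICQ one can avoid that term by solving the differentiated Karush--Kuhn--Tucker (KKT) system, but we show that this remedy fails without LICQ. We address both restrictions, with the following contributions.

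\begin{itemize}
\item \textbf{Exact Sensitivity under SOSC.} The linearized KKT conditions determine the sensitivity on a subspace $V$ of parameter directions. For an arbitrary smooth dependence on $p$ parameters, $V=\R^p$ outside countably many Lipschitz images of $\R^{p-1}$ (Theorem~\ref{thm:exact}). The data are not perturbed and need not be semialgebraic.
\item \textbf{Alignment without LICQ or Strict Complementarity.} At any nearby primal-dual point, $k$ solves with one positive definite operator give error $(K/\rho)^k+K\epsilon+Kk\rho\epsilon^2$ on $V$ (Theorem~\ref{thm:align}). This theorem contains~\eqref{eq:old}.
\item \textbf{Exactness at a Fixed Penalty.} After $r$ outer iterations and $r$ backward solves, the error is at most $(K/\rho)^r$ (Corollary~\ref{cor:alm}). The computation is matrix-free.
\item \textbf{Sharpness.} None of the three terms can be dropped, the exceptional set can have dimension $p-1$, and the restriction to $V$ is necessary (Proposition~\ref{prop:nec} and Section~\ref{sec:examples}).
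\end{itemize}

\section{Related Work}

Sensitivity estimates from penalty functions and augmented Lagrangians go back to Fiacco~\cite{fiacco}, Armacost and Fiacco~\cite{armacost}, and Buys and Gonin~\cite{buys}, in the nondegenerate setting. The closest result to ours is~\eqref{eq:old}. A revision of that paper~\cite{lapanda2} adds a matrix-free solve of the original KKT system and a residual-guided correction of the penalty bias, still under LICQ, SOSC and strict complementarity. The consistency theorem of Linghu et al.~\cite{dxpp} for a smoothed penalty in quadratic programming also assumes LICQ and strict complementarity.

For degenerate programs, Ralph and Dempe~\cite{ralph} compute directional derivatives at every parameter. They assume the Mangasarian--Fromovitz condition (MFCQ), constant rank, and strong SOSC for all multipliers, and they select a multiplier for each direction. Zuliani et al.~\cite{zuliani} define a surrogate derivative under constant rank and prove that it is the true derivative under LICQ and strong SOSC. Bolte et al.~\cite{bpt} allow arbitrary multipliers in definable problems under a qualification condition, but differentiate the optimal value rather than the optimizer. Our statement along curves is modeled on the conservative calculus of~\cite{conservative}. The genericity theorems of~\cite{spingarn,jiang} restore LICQ and strict complementarity by perturbing the objective and the constraints. We keep the given family, in which both may fail everywhere.

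Dual regularization and proximal iterations already appear in differentiable solvers~\cite{calipso,bounou,bambade}. Our backward recursion is the classical multiplier iteration for a linear saddle-point system~\cite{fortin}, a form of iterated Tikhonov regularization~\cite{engl}. Its geometric convergence on a fixed solvable system is well known. What is new here is that the degenerate sensitivity system is solvable outside a small set, for all multipliers at once, and that the recursion has a sharp error bound at inexact points, where the rank can jump. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[h]
\centering\small
\caption{Guarantees for solution sensitivities. Every row assumes a second-order condition.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Qualification & Strict compl. & Guarantee\\
\midrule
This paper & A multiplier exists & No & $(K/\rho)^k+O(\epsilon)$, generic $\theta$\\
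\solver{lapanda}~\cite{lapanda} & LICQ & Yes & $O(1/\rho)+O(\epsilon)$\\
\solver{lapanda-KKT}~\cite{lapanda2} & LICQ & Yes & $O(\epsilon)$\\
Zuliani et al.~\cite{zuliani} & LICQ & No & Directional, at $\epsilon=0$\\
Ralph--Dempe~\cite{ralph} & MFCQ, constant rank & No & Directional, at $\epsilon=0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

The layer maps $\theta\in\R^p$ to a local solution $u^\star(\theta)\in\R^n$ of
\begin{equation}\tag{P}\label{eq:P}
\min_{u\in\mathbf U}\ \ell(u,\theta)\qquad\text{s.t.}\qquad c(u,\theta)=0,\quad h(u,\theta)\le0 .
\end{equation}
The \emph{forward pass} approximates $u^\star(\theta)$. Given the gradient $v$ of an outer loss with respect to $u$, the \emph{backward pass} approximates $(D_\theta u^\star)^\top v$. Put $G=(c,h)$ and $\mathcal D=\{0\}^{n_c}\times\R_-^{n_h}$. The constraint $G\in\mathcal D$ is penalized. The simple set $\mathbf U$ is enforced exactly and is described by finitely many conditions $\phi_i(u)=0$ or $\phi_i(u)\le0$.

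\paragraph{Notation.} Let $g=(G,\phi)$, let $\cE$ index its equality components, and write $\nu=(\lambda,\mu)$ and $L=\ell+\nu^\top g$. At a KKT point $u^\star$ for the parameter $\theta$, let $\Lambda$ be the polyhedron of multipliers, and define
\[
\cA=\{i:g_i(u^\star,\theta)=0\},\qquad \cP(\nu)=\cE\cup\{i:\nu_i\ne0\}.
\]
For an index set $I$, the matrices
\[
J_I=\nabla_ug_I,\qquad D_I=\nabla_\theta g_I,\qquad H(\nu)=\nabla^2_{uu}L,\qquad B(\nu)=\nabla^2_{u\theta}L
\]
are evaluated at $(u^\star,\theta)$. The critical cone
$\mathcal C=\{w:J_{\cP(\nu)}w=0,\ J_\cA w\le0\}$
is the same for every $\nu\in\Lambda$. Norms are Euclidean or induced, and $\|X\|_V$ is the norm of the restriction of $X$ to a subspace $V$. We call a set \emph{$l$-rectifiable} if it is covered by countably many Lipschitz images of $\R^l$. Such a set has Hausdorff dimension at most $l$, and it is countable if $l=0$.

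\section{Differentiation of Degenerate Layers}

Section~\ref{sec:forward} records the estimate needed from the forward pass. Section~\ref{sec:backward} identifies the exact sensitivity and compares it with the one computed from the last subproblem.

\subsection{Forward Pass: Augmented Lagrangian under SOSC}\label{sec:forward}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[A1.] The functions $\ell$ and $g$ have locally Lipschitz second derivatives in $(u,\theta)$. At each point of $\mathbf U$, the gradients of the active $\phi_i$ are linearly independent.
\item[A2.] The pair $(u^\star,\nu^\star)$ satisfies the KKT conditions of~\eqref{eq:P} at $\theta$, and $w^\top H(\nu^\star)w>0$ for all $w\in\mathcal C\setminus\{0\}$.
\end{itemize}
\end{assumption}

The independence in A1 concerns only the description of $\mathbf U$, and holds for boxes, balls and simplices. Nothing is required of the gradients of $c$ and $h$. Statements about a fixed pair use A1 only near $(u^\star,\theta)$.

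Define the forward error and the KKT residual by
\[
\epsilon(u,\nu)=\|u-u^\star\|+\dist(\nu,\Lambda),\qquad
\res(u,\nu)=\big\|\big(\nabla_uL,\ g_\cE,\ (\min\{\nu_i,-g_i\})_{i\notin\cE}\big)\big\|,
\]
with the residual evaluated at $(u,\theta,\nu)$. We use a known error bound, which holds under A2 without a constraint qualification~\cite{hager,fernandez,izmailov}: there is $K_0$ such that
\begin{equation}\label{eq:eb}
\epsilon(u,\nu)\le K_0\res(u,\nu)\qquad\text{for all $(u,\nu)$ near $(u^\star,\nu^\star)$.}
\end{equation}

The ALM iteration of~\cite{lapanda}, localized to a closed ball $\mathbb B$ centered at $u^\star$, is
\begin{equation}\label{eq:alm}
\begin{aligned}
(u_{r+1},z_{r+1})&\in\argmin_{u\in\mathbf U\cap\mathbb B,\ z\in\mathcal D}\ \ell(u,\theta)+\lambda_r^\top(G(u,\theta)-z)+\frac{\rho_r}2\|G(u,\theta)-z\|^2,\\
\lambda_{r+1}&=\lambda_r+\rho_r\big(G(u_{r+1},\theta)-z_{r+1}\big).
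\end{aligned}
\end{equation}
Let $\mu_{r+1}$ be the subproblem multiplier of $\mathbf U$, and put $\nu_{r+1}=(\lambda_{r+1},\mu_{r+1})$ and $\epsilon_{r+1}=\epsilon(u_{r+1},\nu_{r+1})$. The next statement is essentially due to Fern\'andez and Solodov~\cite{fernandez}. We include a proof to cover the unpenalized set $\mathbf U$.

\begin{proposition}[Local convergence]\label{prop:forward}
Under Assumption~\ref{ass}, there are a ball $\mathbb B$ and constants $\bar\rho,\delta,K>0$ with the following property. If $\|\lambda_0-\lambda^\star\|\le\delta$ and all $\rho_r\ge\bar\rho$, then every $u_{r+1}$ is interior to $\mathbb B$, and
\begin{equation}\label{eq:forward}
\|(u_{r+1},\nu_{r+1})-(u^\star,\nu^\star)\|\le K\|\lambda_0-\lambda^\star\|,\qquad
\epsilon_{r+1}\le\|\lambda_0-\lambda^\star\|\prod_{j=0}^r\frac K{\rho_j}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:forward}.\end{proof}

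\subsection{Backward Pass: Consistent Directions and Sensitivity Alignment}\label{sec:backward}

\paragraph{Exact sensitivity from a singular KKT system.} Without LICQ the implicit function theorem does not apply, and different multipliers give different linearized systems. We consider the directions in which these systems have a common primal solution.

\begin{definition}
A pair $(d,x)\in\R^p\times\R^n$ is \emph{consistent} at $(u^\star,\nu^\star)$ if
\begin{equation}\label{eq:cons}
J_\cA x+D_\cA d=0,\qquad H(\nu)x+B(\nu)d\in\range J_{\cP(\nu)}^\top
\end{equation}
for all $\nu\in\Lambda$ sufficiently close to $\nu^\star$.
\end{definition}

The consistent pairs form a subspace $\cT$. Taking a basis shows that one neighborhood of $\nu^\star$ works for all of them. If $(0,x)\in\cT$, then $x\in\mathcal C$ and $x^\top H(\nu^\star)x=0$, so $x=0$ by A2. Hence $\cT$ is the graph of a linear map
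\[
X^\star:V\to\R^n
\]
on a subspace $V\subseteq\R^p$. Under LICQ and strict complementarity, \eqref{eq:cons} is the classical nonsingular system, so $V=\R^p$ and $X^\star=D_\theta u^\star$. These identities remain true outside a small set when both conditions are dropped.

\begin{theorem}[Exact sensitivity]\label{thm:exact}
Suppose A1 holds.
\begin{itemize}
\item[(i)] If $(u^\star,\nu^\star)$ satisfies A2, there is a neighborhood $\mathcal N$ of $\nu^\star$ with the following property. Let $d\in V$, $t_j\downarrow0$, and let $(u_j,\nu_j)$ be KKT pairs at $\theta_j=\theta+t_jd+o(t_j)$, with $u_j\to u^\star$ and $\nu_j\in\mathcal N$. Then $(u_j-u^\star)/t_j\to X^\star d$.
\item[(ii)] For $0\le l<p$, let $\Sigma_l$ be the set of parameters at which some pair satisfying A2 has $\dim V\le l$. Then $\Sigma_l$ is $l$-rectifiable. In particular, $V=\R^p$ for all such pairs when $\theta$ avoids one $(p-1)$-rectifiable set.
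\item[(iii)] Let $t\mapsto(\theta(t),u^\star(t))$ be any map on an open set $\Omega\subseteq\R^q$. There is a $(q-1)$-rectifiable set $N$ with the following property. If the map is differentiable at $t\notin N$ and $(u^\star(t),\nu^\star)$ satisfies A2 at $\theta(t)$, then
\[
\range D_t\theta(t)\subseteq V,\qquad D_tu^\star(t)=X^\star D_t\theta(t).
\]
\item[(iv)] Let $\theta\mapsto u^\star(\theta)$ be measurable on an open set $\Omega\subseteq\R^p$. For almost every $\theta$, and every $\nu^\star$ for which A2 holds there, $V=\R^p$ and $u^\star$ is approximately differentiable at $\theta$ with derivative $X^\star$. If $u^\star$ is continuous, the same holds with ordinary differentiability for every $\theta$ in an open dense subset of $\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Approximate differentiability means differentiability relative to a set of density one at $\theta$. With $\theta(t)=t$, part~(iii) says that any solution map satisfies $D_\theta u^\star=X^\star$ wherever it is differentiable and A2 holds, apart from a $(p-1)$-rectifiable set. With $q=1$, it gives the chain rule at all but countably many times along a differentiable curve of such solutions, even if the curve stays in the exceptional set.

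\paragraph{Alignment through the last subproblem.} Call a working set $I$ \emph{admissible} if $\cP(\nu^\star)\subseteq I\subseteq\cA$ and $H(\nu^\star)$ is positive definite on $\ker J_I$. The set $\cA$ is always admissible, because $\ker J_\cA\subseteq\mathcal C$.

Fix $I$ and an approximate solution $(u,\nu)$. Let $G_I$ and $\phi_I$ collect the components of $G$ and $\phi$ indexed by $I$. Evaluate
\[
H=\nabla^2_{uu}L,\quad B=\nabla^2_{u\theta}L,\quad A=\nabla_uG_I,\quad D=\nabla_\theta G_I,\quad C=\nabla_u\phi_I
\]
at $(u,\theta,\nu)$. Let the columns of $Z$ be an orthonormal basis of $\ker C$. For a box, $Z$ selects the free coordinates. With $M=Z^\top(H+\rho A^\top A)Z$ and $X_0=0$, $Y_0=0$, define
\begin{equation}\label{eq:sweep}
X_j=-ZM^{-1}Z^\top\big(B+A^\top(Y_{j-1}+\rho D)\big),\qquad Y_j=Y_{j-1}+\rho(AX_j+D).
\end{equation}
At $(u_{r+1},\nu_{r+1})$, with $\rho=\rho_r$ and the working set of \solver{lapanda}, the first iterate $X_1$ is the matrix $D_\theta u_{r+1}$ in~\eqref{eq:old}.

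\begin{theorem}[Sensitivity alignment under SOSC]\label{thm:align}
Under Assumption~\ref{ass}, there are $\bar\rho,\delta,K>0$ with the following property. Let $I$ be admissible, let $(u,\nu)$ lie within $\delta$ of $(u^\star,\nu^\star)$ with $\nu_i=0$ for $i\notin I$, and put $\epsilon=\epsilon(u,\nu)$. For all $\rho\ge\bar\rho$, the eigenvalues of $M$ lie in $[1/K,K\rho]$, and
\begin{equation}\label{eq:main}
\|X_k-X^\star\|_V\le\Big(\frac K\rho\Big)^k+K\epsilon+Kk\rho\epsilon^2\qquad\text{for all }k\ge1 .
\end{equation}
If $\rank\nabla_ug_I(u,\theta)=\rank J_I$, the last term can be omitted.
\end{theorem}
\begin{proof}See Appendix~\ref{app:align}.\end{proof}

Under LICQ and strict complementarity, the rank condition holds and $V=\R^p$, so the case $k=1$ is~\eqref{eq:old}. The point $(u,\nu)$ need not solve any subproblem. Inexact inner solves are therefore covered, and~\eqref{eq:eb} bounds $\epsilon$ by a computable residual.

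There are two ways to select $I$ at an ALM iterate. The \emph{original rule} of \solver{lapanda} takes $\cE$, the penalized inequalities with $\lambda_{r+1,i}>0$, and the $\phi_i$ active at $u_{r+1}$. It suffices under \emph{strong SOSC}, which asks that $H(\nu^\star)$ be positive definite on $\ker J_{\cP(\nu^\star)}$. This is the same as A2 when $\nu^\star$ is strictly complementary. Under A2 alone, we use the identification rule of Facchinei, Fischer and Kanzow~\cite{ffk}:
\begin{equation}\label{eq:ident}
I=\cE\cup\big\{i:g_i(u_{r+1},\theta)\ge-\res(u_{r+1},\nu_{r+1})^{1/2}\big\}.
\end{equation}

\begin{corollary}[Exactness at a fixed penalty]\label{cor:alm}
Under Assumption~\ref{ass}, there are $K,\delta>0$ and $\bar\rho\ge2K$ with the following property. Run~\eqref{eq:alm} with $\|\lambda_0-\lambda^\star\|\le\delta$ and all $\rho_r\ge\bar\rho$. Select $I$ by~\eqref{eq:ident}, or by the original rule if strong SOSC holds. Then~\eqref{eq:sweep}, evaluated at $(u_{r+1},\nu_{r+1})$ with $\rho=\rho_r$, satisfies
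\begin{equation}\label{eq:cor}
\|X_k-X^\star\|_V\le(K/\rho_r)^k+K\epsilon_{r+1}\qquad\text{for }1\le k\le2^r .
\end{equation}
If $\rho_r\equiv\rho$, then $\|X_{r+1}-X^\star\|_V\le(K/\rho)^{r+1}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Outside the exceptional sets of Theorem~\ref{thm:exact}, these are bounds on the full error $\|X_k-D_\theta u^\star\|$. Accuracy $\varepsilon$ then takes $O(\log(1/\varepsilon))$ outer iterations and $O(\log(1/\varepsilon))$ linear solves, with a condition number bounded independently of $\varepsilon$. At exceptional parameters, consistency is also necessary in the following sense.

\begin{proposition}[Necessity]\label{prop:nec}
Suppose Assumption~\ref{ass} and strong SOSC hold. Let $u^\star(\cdot)$ be a solution map through $u^\star$, defined near $\theta$ and differentiable at $\theta$. For $\nu\in\Lambda$, let $X_1(\nu,\rho)$ be computed at $(u^\star,\nu)$ with $I=\cP(\nu)$. For each $d\in\R^p$, the following are equivalent:
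\begin{itemize}
\item[(a)] $X_1(\nu,\rho)d\to(D_\theta u^\star)d$ as $\rho\to\infty$, for every $\nu\in\Lambda$ near $\nu^\star$;
\item[(b)] $d\in V$ and $X^\star d=(D_\theta u^\star)d$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{algorithm}[h]
\caption{Backward pass with $k$ solves}\label{alg:back}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $(u,\nu)$, working set $I$, penalty $\rho$, loss gradient $v$, integer $k$
\STATE Set $y_0=0$
\FOR{$j=1,\dots,k$}
\STATE Solve $M\hat w_j=Z^\top(v-A^\top y_{j-1})$ by CG
\STATE Set $y_j=y_{j-1}+\rho AZ\hat w_j$
\ENDFOR
\STATE \textbf{Return:} $-B^\top Z\hat w_k-D^\top y_k$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Matrix-free evaluation]\label{rem:adjoint}
Algorithm~\ref{alg:back} returns $X_k^\top v$ using only derivative-vector products and products with $Z$ and $Z^\top$. Its memory does not grow with $k$. If $\rho\ge K$ and $k\rho\epsilon^2\le1$, residuals $\tau_j$ in the linear solves change the output on $V$ by $O(\sum_j\|\tau_j\|)$. See Appendix~\ref{app:adjoint}.
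\end{remark}

\section{Examples}\label{sec:examples}

The following closed-form computations show that the results are sharp. In each of them $\mathbf U=\R^n$.

\subsection{A Problem That Violates LICQ at Every Parameter}

For $u,\theta\in\R^3$, consider
\[
\min_u\ \tfrac12\|u\|^2-\theta_3u_1u_3\qquad\text{s.t.}\qquad u_1-\theta_1=0,\quad(u_1-\theta_1)(u_2+\theta_2)=0 .
\]
The solution is $u^\star(\theta)=(\theta_1,0,\theta_1\theta_3)$. For every $\theta$, the two constraint gradients are linearly dependent there and SOSC holds. At $\theta=0$ we have $\Lambda=\{0\}\times\R$, $V=\R^3$ and $X^\star=D_\theta u^\star=\diag(1,0,0)$.

\paragraph{All three terms occur.} Take $\theta=0$ and $\lambda_r=(-(1+\rho)a,0)$ with $a$ small. The subproblem objective is $\frac12\|u\|^2-(1+\rho)au_1+\frac\rho2u_1^2(1+u_2^2)$. Hence $u_{r+1}=(a,0,0)$, $\lambda_{r+1}=(-a,0)$ and $\epsilon=2|a|$. At this point,
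\[
H=\Id,\qquad B=\diag(0,0,-a),\qquad A=\begin{bmatrix}1&0&0\\0&a&0\end{bmatrix},\qquad D=\begin{bmatrix}-1&0&0\\0&a&0\end{bmatrix}.
\]
The recursion~\eqref{eq:sweep} decouples and gives
\[
X_k-X^\star=\diag\big(-(1+\rho)^{-k},\ (1+\rho a^2)^{-k}-1,\ a\big).
\]
By Bernoulli's inequality,
\[
\|X_k-X^\star\|\ge\max\Big\{(1+\rho)^{-k},\ \frac\epsilon2,\ \frac{k\rho\epsilon^2}{4+k\rho\epsilon^2}\Big\}.
\]
Thus~\eqref{eq:main} is sharp up to the value of $K$ whenever $k\rho\epsilon^2\le1$.

\paragraph{An exact KKT solve fails.} Take any $\theta$ and any $u$ with $u_1\ne\theta_1$. The linearized constraints $Ax+Dd=0$ force $x_1=d_1$ and then $x_2=-d_2$. The true derivative has $x_2=0$. Every exact solution of the differentiated KKT system at such a point therefore has Jacobian error at least $1$, however close $u$ is to $u^\star$. Stopping~\eqref{eq:sweep} after finitely many steps is essential.

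\subsection{The Exceptional Set}

For $\min\{\frac12\|u-\theta\|^2:u\le0\}$, conditions~\eqref{eq:cons} give $V=\{d:d_i=0\text{ whenever }\theta_i=0\}$. Hence $\Sigma_l$ is the union of the $l$-dimensional coordinate subspaces, and each dimension in Theorem~\ref{thm:exact}(ii) is attained.

Exceptions also occur for smooth solution maps. The problem $\min\{\frac12(u-2\theta)^2:u^2-\theta^2\le0\}$ has $u^\star(\theta)=\theta$. At $\theta=0$, every $\lambda\ge0$ is a multiplier satisfying strong SOSC, and $V=\{0\}$. At $(0,\lambda)$ we get $X_k=2/(1+2\lambda)$ for all $k$ and $\rho$, which is correct only for $\lambda=1/2$.

\section{Conclusion}

Differentiating the last ALM subproblem remains valid without LICQ and strict complementarity, outside a rectifiable set of parameters of codimension one. Repeating the same positive definite solve removes the penalty bias at a geometric rate, including on problems where an exact KKT solve gives the wrong answer.

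\textbf{Limitations and future work.} The estimates are local, and their constants depend on the solution. They may deteriorate near exceptional parameters. When strong SOSC fails, our guarantee uses the working set~\eqref{eq:ident} instead of the original rule. A multiplier must also exist. This excludes a constraint whose gradient vanishes although it blocks a descent direction, as can happen with the rectangular obstacle of~\cite{lapanda}. Extending the analysis to that case and measuring running times are left open.

\appendix
\section{Theoretical Details}

Constants in $O(\cdot)$ depend only on the problem and on $(\theta,u^\star,\nu^\star)$. They never depend on $\rho$, $k$ or $r$.

\subsection{Proof of Proposition~\ref{prop:forward}}\label{app:forward}

We suppress $\theta$. For $u\in\mathbf U$ and $z\in\mathcal D$, write $s=G(u)-z$ and $\zeta=(z,\phi(u))=g(u)-(s,0)$. The components of $\zeta$ vanish on $\cE$ and are nonpositive elsewhere.

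\paragraph{Quadratic growth.} There are $\kappa,\alpha>0$ and a ball $\mathbb B$ such that
\begin{equation}\label{eq:growth}
\ell(u)+\lambda^{\star\top}s+\kappa\|s\|^2\ge\ell(u^\star)+\alpha\|u-u^\star\|^2\qquad(u\in\mathbf U\cap\mathbb B,\ z\in\mathcal D).
\end{equation}
Otherwise there are $(u_j,z_j)$ with $t_j=\|u_j-u^\star\|\to0$ and
\[
L(u_j,\nu^\star)-L(u^\star,\nu^\star)+\sum_i|\nu_i^\star\zeta_{j,i}|+j\|s_j\|^2<t_j^2/j .
\]
This forces $t_j>0$, and we may assume $(u_j-u^\star)/t_j\to w$. The difference of Lagrangians is $\frac12t_j^2w^\top H(\nu^\star)w+o(t_j^2)$. It follows that $w^\top H(\nu^\star)w\le0$, that $s_j=o(t_j)$, and that $\zeta_{j,i}=O(t_j^2)$ for $i\in\cP(\nu^\star)$. The last two facts give $w\in\mathcal C$, contradicting A2.

\paragraph{One step.} Let $\lambda$ be near $\lambda^\star$ and $\rho\ge\max\{1,4\kappa\}$. The subproblem has a minimizer $(u^+,z^+)$, by compactness in $u$ and coercivity in $z$. Let $s$ and $\zeta$ correspond to it. Comparing with $(u^\star,G(u^\star))$ and using~\eqref{eq:growth} gives
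\[
\alpha\|u^+-u^\star\|^2+\tfrac\rho4\|s\|^2\le\|\lambda-\lambda^\star\|\,\|s\| .
\]
Thus $\rho\|s\|\le4\|\lambda-\lambda^\star\|$ and $\|u^+-u^\star\|=O(\|\lambda-\lambda^\star\|)$, so $u^+$ is interior to $\mathbb B$.

Put $\lambda^+=\lambda+\rho s$. By A1, the optimality conditions give $\nu^+=(\lambda^+,\mu^+)$ with $\nabla_uL(u^+,\nu^+)=0$, with $\nu_i^+\ge0$ for $i\notin\cE$, and with $\nu^{+\top}\zeta=0$. Both $\mu^+$ and $\mu^\star$ are supported on the $\phi_i$ active at $u^\star$, whose gradients are uniformly independent nearby. Hence $\|\nu^+-\nu^\star\|=O(\|\lambda-\lambda^\star\|)$. Moreover $\res(u^+,\nu^+)\le\|s\|$, so~\eqref{eq:eb} yields
\begin{equation}\label{eq:epss}
\epsilon(u^+,\nu^+)\le K_0\|s\| .
\end{equation}

Let $\beta$ be the distance from $\lambda$ to the projection of $\Lambda$ on the $\lambda$-coordinates. Choose $\hat\nu=(\hat\lambda,\hat\mu)\in\Lambda$ attaining it. This multiplier is bounded by A1. Signs and complementarity give $(\nu^+-\hat\nu)^\top(\zeta-g(u^\star))\ge0$, and therefore
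\[
(\lambda^+-\hat\lambda)^\top s\le(\nu^+-\hat\nu)^\top\big(g(u^+)-g(u^\star)\big)
=\big[L(u^+,\nu^+)-L(u^\star,\nu^+)\big]-\big[L(u^+,\hat\nu)-L(u^\star,\hat\nu)\big].
\]
Each bracket is $O(\|u^+-u^\star\|^2)$, because its Lagrangian is stationary at one of the two points. With~\eqref{eq:epss} we obtain $\rho\|s\|^2=(\lambda^+-\lambda)^\top s\le O(\|s\|^2)+\beta\|s\|$. For large $\rho$, this gives $\rho\|s\|\le2\beta$.

\paragraph{Induction.} As long as $\lambda_r$ is near $\lambda^\star$, we have shown
\[
\|\lambda_{r+1}-\lambda_r\|\le2\beta_r,\qquad\beta_{r+1}\le\epsilon_{r+1}\le2K_0\beta_r/\rho_r .
\]
Take $\bar\rho\ge4K_0$. Then $\beta_r\le2^{-r}\|\lambda_0-\lambda^\star\|$ and $\|\lambda_{r+1}-\lambda^\star\|\le5\|\lambda_0-\lambda^\star\|$. For small $\delta$ the one-step estimates thus apply for all $r$, and~\eqref{eq:forward} follows.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

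For a set $E$ and $\xi\in E$, let $\Tan(E,\xi)$ be the set of limits of $(\xi_j-\xi)/t_j$ with $\xi_j\in E$ and $t_j\downarrow0$. For $\xi=(\theta,u)\in\R^{p+n}$ and an index set $S$, form the matrix
\[
W_S(\xi)=\big[\,\nabla_u\ell(u,\theta)\ \ \nabla_ug_S(u,\theta)^\top\big].
\]
The \emph{type} of $\xi$ consists of the set $\{i:g_i(u,\theta)=0\}$ and the ranks of all the matrices $W_S(\xi)$. There are finitely many types. Let $\Gamma(\xi)$ be the Borel set of points with the same type as $\xi$.

\begin{lemma}\label{lem:type}
Let $u^\star$ be a KKT point at $\theta$ and $\xi=(\theta,u^\star)$. Every $(d,x)\in\Tan(\Gamma(\xi),\xi)$ satisfies~\eqref{eq:cons} for every $\nu\in\Lambda$.
\end{lemma}
\begin{proof}
Let $(\xi_j-\xi)/t_j\to(d,x)$ with $\xi_j\in\Gamma(\xi)$. The functions $g_\cA$ vanish at each $\xi_j$, so $J_\cA x+D_\cA d=0$.

Fix $\nu\in\Lambda$ and put $S=\cP(\nu)$. Stationarity says that $w=(1,\nu_S)$ lies in $\ker W_S(\xi)$. The matrices $W_S(\xi_j)$ converge to $W_S(\xi)$ and have the same rank, so the orthogonal projectors onto their kernels converge. Hence there are $w_j\in\ker W_S(\xi_j)$ with $w_j\to w$.

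Let $v\in\ker J_S$. Since $\nabla_u\ell=-J_S^\top\nu_S$ at $\xi$, we have $v^\top W_S(\xi)=0$. Therefore
\[
v^\top\frac{W_S(\xi_j)-W_S(\xi)}{t_j}\,w_j=0 .
\]
The limit of this identity is $v^\top(H(\nu)x+B(\nu)d)=0$. As $v\in\ker J_S$ was arbitrary, $H(\nu)x+B(\nu)d\in\range J_S^\top$.
\end{proof}

The second lemma is a classical cone criterion for rectifiability; compare~\cite[\S3.3]{federer}.

\begin{lemma}\label{lem:rect}
For any subset $E$ of a Euclidean space, the points $\xi\in E$ at which $\Tan(E,\xi)$ lies in an $l$-dimensional subspace form an $l$-rectifiable set.
\end{lemma}
\begin{proof}
Fix a countable dense family of $l$-dimensional subspaces. For each such $\xi$, some member $F$ satisfies $\|\Pi_Fw\|>1/2$ for all unit $w\in\Tan(E,\xi)$, where $\Pi_F$ is the orthogonal projector. There is then an integer $i\ge1$ such that
\[
\|\xi'-\xi\|\le2\|\Pi_F(\xi'-\xi)\|\qquad\text{for all }\xi'\in E\text{ with }\|\xi'-\xi\|\le1/i .
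\]
Indeed, otherwise a sequence of violating points would give a unit tangent vector with $\|\Pi_Fw\|\le1/2$. Divide the points sharing $(F,i)$ into countably many sets of diameter at most $1/i$. On each of them, $\Pi_F$ is injective with a Lipschitz inverse, which extends to a Lipschitz map on $F$.
\end{proof}

\paragraph{Claim (i).} Choose a closed ball $\mathcal N$ about $\nu^\star$ such that every $\nu\in\Lambda\cap\mathcal N$ satisfies SOSC and satisfies~\eqref{eq:cons} for all pairs in $\cT$. This is possible because $\mathcal C$ does not depend on $\nu$.

Suppose first that $(u_j-u^\star)/t_j\to\bar x$ along a subsequence. Passing to a further subsequence, assume $\nu_j\to\bar\nu\in\Lambda\cap\mathcal N$ and $\cP(\nu_j)=S$ for a fixed $S$. Then $\cP(\bar\nu)\subseteq S\subseteq\cA$. Put $w=\bar x-X^\star d$. Feasibility, complementarity and the first part of~\eqref{eq:cons} give $J_\cA w\le0$ and $J_Sw=0$. Hence $w\in\mathcal C$.

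The vector $\nabla_uL(u^\star,\theta,\nu_j)=J_S^\top(\nu_j-\bar\nu)_S$ is orthogonal to $w$. Consequently,
\[
w^\top\big(\nabla_uL(u_j,\theta_j,\nu_j)-\nabla_uL(u^\star,\theta,\nu_j)\big)=0 .
\]
Dividing by $t_j$ and taking the limit gives $w^\top(H(\bar\nu)\bar x+B(\bar\nu)d)=0$. The second part of~\eqref{eq:cons} gives the same identity with $X^\star d$ in place of $\bar x$. Thus $w^\top H(\bar\nu)w=0$, and $w=0$.

It remains to show that the quotients are bounded. If they were not, we could apply the same argument along a subsequence with $\|u_j-u^\star\|$ in place of $t_j$ and $d=0$. It would show that a unit vector $\bar x$ equals zero.

\paragraph{Claim (ii).} Let $\theta\in\Sigma_l$, let $(u^\star,\nu^\star)$ be a corresponding pair, and put $\xi=(\theta,u^\star)$. Lemma~\ref{lem:type} gives $\Tan(\Gamma(\xi),\xi)\subseteq\cT$, and $\dim\cT=\dim V\le l$. Apply Lemma~\ref{lem:rect} to each of the finitely many type classes. It shows that all such points $\xi$ form an $l$-rectifiable set. Its projection $\Sigma_l$ is then $l$-rectifiable.

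\paragraph{Claim (iii).} Partition $\Omega$ according to the type of $\xi(t)=(\theta(t),u^\star(t))$. Let $N$ consist of the points $t$ at which the tangent cone to their own class does not span $\R^q$. This set is $(q-1)$-rectifiable by Lemma~\ref{lem:rect}.

Let $t\notin N$ be as in the statement. If $\tau$ is tangent at $t$ to its class, then $D_t\xi(t)\tau\in\Tan(\Gamma(\xi(t)),\xi(t))\subseteq\cT$. These vectors $\tau$ span $\R^q$ and $\cT$ is a subspace. Hence $\range D_t\xi(t)\subseteq\cT$, which is the claim.

\paragraph{Claim (iv).} Suppose A2 holds at $\theta$. Suppose also that $\theta$ belongs to a set $E$ that has density one at $\theta$, on which $u^\star$ is continuous and the type of $(\theta',u^\star(\theta'))$ is constant. By Lemma~\ref{lem:type}, every tangent vector to the graph of $u^\star|_E$ at $\theta$ lies in $\cT$.

Since $\cT$ contains no pair $(0,x)$ with $x\ne0$, the difference quotients of $u^\star|_E$ at $\theta$ are bounded. Every $d\in\R^p$ is tangent to $E$, by density. Taking a convergent subsequence of quotients gives $x$ with $(d,x)\in\cT$, so $V=\R^p$. All cluster points of the quotients lie in the graph of $X^\star$, and therefore
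\[
u^\star(\theta')=u^\star(\theta)+X^\star(\theta'-\theta)+o(\|\theta'-\theta\|)\qquad(\theta'\in E).
\]

If $u^\star$ is measurable, Lusin's theorem and the Lebesgue density theorem, applied in each type class, provide such an $E$ for almost every $\theta$.

If $u^\star$ is continuous, the ranks of the $W_S$ and the indicators of $g_i\ne0$ along its graph are bounded, integer-valued and lower semicontinuous. In any nonempty open set their sum attains a maximum, and all of them are constant near a maximizer. The type is thus locally constant on an open dense set. There we may take $E$ to be a neighborhood of $\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:align}}\label{app:align}

There are finitely many admissible sets, so we fix $I$.

\paragraph{Positive definiteness.} Since $H(\nu^\star)$ is positive definite on $\ker J_I$, Finsler's lemma gives $\kappa>0$ with $H(\nu^\star)+\kappa J_I^\top J_I\succ0$. For small $\delta$, the eigenvalues of
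\[
Q=Z^\top(H+\kappa A^\top A)Z=Z^\top(H+\kappa A^\top A+\kappa C^\top C)Z
\]
therefore lie in a fixed compact subset of $(0,\infty)$. Take $\bar\rho\ge\max\{1,2\kappa\}$. The bounds on $M=Q+(\rho-\kappa)Z^\top A^\top AZ$ follow.

\paragraph{Singular values.} By A1, $C$ has full row rank near $u^\star$. Hence $ZZ^\top=\Id-C^\top(CC^\top)^{-1}C$ and $AZZ^\top$ are Lipschitz in $u$. By Weyl's inequality, the singular values of $AZZ^\top$ differ by $O(\epsilon)$ from those at $u^\star$. The nonzero ones are those of $AZ$, and multiplication by $Q^{-1/2}$ changes them by bounded factors. Put $W=AZQ^{-1/2}$. There is thus a constant $\sigma_0>0$ such that every eigenvalue $\sigma^2$ of $W^\top W$, with $\sigma\ge0$, satisfies
\begin{equation}\label{eq:gap}
\sigma_0\le\sigma=O(1)\qquad\text{or}\qquad\sigma=O(\epsilon).
\end{equation}
Also $\rank(AZ)=\rank\nabla_ug_I(u,\theta)-\rank C$. Under the rank condition of the theorem, the second alternative therefore becomes $\sigma=0$.

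\paragraph{An approximate solution of the linearized system.} Let $\hat\nu$ be the projection of $\nu$ onto the polyhedron $\{\nu'\in\Lambda:\nu'_i=0\text{ for }i\notin I\}$, which contains $\nu^\star$. By Hoffman's bound~\cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Since $\nu_i=0$ for $i\notin I$, this gives $\|\nu-\hat\nu\|=O(\epsilon)$. Moreover $\|\hat\nu-\nu^\star\|\le\delta$ and $\cP(\hat\nu)\subseteq I$.

Fix a unit vector $d\in V$ and put $x=X^\star d$. For small $\delta$, \eqref{eq:cons} applies at $\hat\nu$, so
\[
J_Ix+D_Id=0,\qquad H(\hat\nu)x+B(\hat\nu)d+J_I^\top y=0
\]
for some $y=(y_G,y_\phi)$. We take the solution of least norm, which is $O(1)$.

Because $\phi$ does not depend on $\theta$, we have $\nabla\phi_I(u^\star)x=0$. Hence $\tilde x=ZZ^\top x$ satisfies $\tilde x-x=O(\epsilon)$. Lipschitz continuity of the derivatives and $Z^\top C^\top=0$ now give
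\begin{equation}\label{eq:resid}
R_1:=Z^\top(H\tilde x+Bd+A^\top y_G)=O(\epsilon),\qquad R_2:=A\tilde x+Dd=O(\epsilon).
\end{equation}

\paragraph{Scalar recursions.} The recursion~\eqref{eq:sweep} implies $Z^\top(HX_j+B+A^\top Y_j)=0$ for $j\ge1$. Define $e_j$ and $f_j$ by $X_jd-\tilde x=ZQ^{-1/2}e_j$ and $f_j=Y_jd-y_G$. Subtracting~\eqref{eq:resid}, we obtain for $j\ge1$
\[
(\Id-\kappa W^\top W)e_j+W^\top f_j+Q^{-1/2}R_1=0,\qquad f_j=f_{j-1}+\rho(We_j+R_2).
\]
Let $v$ be a unit eigenvector of $W^\top W$ with eigenvalue $\sigma^2$, so that $\|Wv\|=\sigma$. Put
\[
a_j=v^\top e_j,\qquad b_j=(Wv)^\top f_j,\qquad\gamma_1=v^\top Q^{-1/2}R_1,\qquad\gamma_2=(Wv)^\top R_2 .
\]
Then $b_0=O(\sigma)$, $\gamma_1=O(\epsilon)$, $\gamma_2=O(\sigma\epsilon)$, and
\[
(1-\kappa\sigma^2)a_j+b_j+\gamma_1=0,\qquad b_j=b_{j-1}+\rho(\sigma^2a_j+\gamma_2).
\]
Set $\omega=1+(\rho-\kappa)\sigma^2$ and $\chi=(1-\kappa\sigma^2)/\omega$. Eliminating $b_j$ gives $a_1=-(b_0+\gamma_1+\rho\gamma_2)/\omega$ and $a_{j+1}=\chi a_j-\rho\gamma_2/\omega$. Therefore
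\begin{equation}\label{eq:scalar}
a_k=-\chi^{k-1}\,\frac{b_0+\gamma_1}\omega-\frac{\rho\gamma_2}\omega\sum_{j=0}^{k-1}\chi^j .
\end{equation}
Since $\rho\ge2\kappa$, we have $\omega\ge1+\rho\sigma^2/2$ and $|\chi|\le1$.

\paragraph{The two cases.} In the first case of~\eqref{eq:gap}, there is a constant $K_1$ that bounds both $\rho|\chi|$ and $\rho|b_0+\gamma_1|/\omega$. Also $\rho\gamma_2/\omega=O(\epsilon)$. Taking $\bar\rho\ge2K_1$ makes $|\chi|\le1/2$, and~\eqref{eq:scalar} gives
\[
|a_k|\le(K_1/\rho)^k+O(\epsilon).
\]
In the second case, \eqref{eq:scalar} gives
\[
|a_k|\le|b_0|+|\gamma_1|+k\rho|\gamma_2|=O(\epsilon)+O(k\rho\epsilon^2),
\]
and the last term is absent when $\sigma=0$.

Sum these estimates over an orthonormal eigenbasis, and use $\|X_kd-x\|=O(\|e_k\|)+O(\epsilon)$. A constant factor $K_2\ge1$ in the first term is absorbed by $K_2(K_1/\rho)^k\le(K_1K_2/\rho)^k$. This proves~\eqref{eq:main} and the statement under the rank condition.\qed

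\subsection{Proofs of Corollary~\ref{cor:alm} and Proposition~\ref{prop:nec}}\label{app:cor}

\paragraph{Corollary~\ref{cor:alm}.} By~\eqref{eq:forward}, decreasing $\delta\le1$ puts all iterates in any prescribed neighborhood of $(u^\star,\nu^\star)$. For $i\notin\cA$, the value $g_i(u_{r+1},\theta)$ is then below a fixed negative number. If $i$ indexes a simple constraint, its multiplier vanishes. If it indexes a penalized one, then
\[
\lambda_{r+1,i}=\max\{0,\lambda_{r,i}+\rho_rg_i(u_{r+1},\theta)\}=0,
\]
because $\lambda_{r,i}$ is small and $\rho_r\ge1$. Hence $\cP(\nu^\star)\subseteq\cP(\nu_{r+1})\subseteq\cA$.

The original rule gives a set between $\cP(\nu_{r+1})$ and $\cA$, which is admissible under strong SOSC. Rule~\eqref{eq:ident} gives exactly $\cA$, since $|g_i|=O(\res)$ for $i\in\cA$ by~\eqref{eq:eb} and the residual is small. Theorem~\ref{thm:align} therefore applies in both cases.

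For large $\bar\rho$, \eqref{eq:forward} gives $\rho_r\epsilon_{r+1}=O(2^{-r})$. Thus $k\rho_r\epsilon_{r+1}^2=O(\epsilon_{r+1})$ for $k\le2^r$, which proves~\eqref{eq:cor}. For a constant penalty, take $k=r+1\le2^r$, insert~\eqref{eq:forward}, and enlarge $K$. Finally, increase $\bar\rho$ to at least $2K$.\qed

\paragraph{Proposition~\ref{prop:nec}.} Under strong SOSC, $\cP(\nu)$ is admissible for every $\nu\in\Lambda$ near $\nu^\star$. So (b) implies (a), by Theorem~\ref{thm:align} with $\epsilon=0$.

Assume (a), and put $x=(D_\theta u^\star)d$. For $i\in\cA$, the function $\theta'\mapsto g_i(u^\star(\theta'),\theta')$ has a local maximum at $\theta$. Hence $J_\cA x+D_\cA d=0$. The identity $Z^\top(HX_1+B+A^\top Y_1)=0$ shows that
\[
H(\nu)X_1(\nu,\rho)d+B(\nu)d\in\range J_{\cP(\nu)}^\top .
\]
Letting $\rho\to\infty$ gives the second part of~\eqref{eq:cons}. Thus $(d,x)\in\cT$, which is (b).\qed

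\subsection{Matrix-Free Adjoint}\label{app:adjoint}

Define
\[
\mathcal K=\begin{bmatrix}Z^\top HZ&Z^\top A^\top\\AZ&-\rho^{-1}\Id\end{bmatrix},\qquad
\mathcal R=\begin{bmatrix}0&0\\0&\rho^{-1}\Id\end{bmatrix},\qquad
F=\begin{bmatrix}Z^\top B\\D\end{bmatrix}.
\]
The matrix $\mathcal K$ is invertible because its Schur complement is $M$. Each $S_j=(-\mathcal K^{-1}\mathcal R)^{j-1}\mathcal K^{-1}$ is symmetric. For the stacked matrix $T_j=(Z^\top X_j;Y_j)$, the recursion~\eqref{eq:sweep} reads $\mathcal KT_j=-F-\mathcal RT_{j-1}$ with $T_0=0$. Hence $T_j-T_{j-1}=-S_jF$.

Suppose the $j$-th solve of Algorithm~\ref{alg:back} returns $\hat w_j$ with $M\hat w_j=Z^\top(v-A^\top y_{j-1})+\tau_j$. Then $\pi_j=(\hat w_j;y_j)$ satisfies $\mathcal K\pi_j=(Z^\top v+\tau_j;0)-\mathcal R\pi_{j-1}$ with $\pi_0=0$. It follows that $\pi_k=\sum_{j=1}^kS_{k+1-j}(Z^\top v+\tau_j;0)$. By the symmetry of the $S_j$, the output is
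\[
-F^\top\pi_k=X_k^\top v+\sum_{j=1}^k(X_{k+1-j}-X_{k-j})^\top Z\tau_j .
\]
If $\rho\ge K$ and $k\rho\epsilon^2\le1$, then~\eqref{eq:main} gives $\|X_j\|_V=O(1)$ for all $j\le k$. This proves Remark~\ref{rem:adjoint}.\qed

\end{document}
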